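# Second Order Agreement of Projected Linear Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Ax=b$ lie within $\varepsilon$ of a fixed consistent system of rank $k$. Project it orthogonally on a $k$-dimensional subspace, in such a way that the projected matrix has rank $k$ and lies within $\varepsilon$ of $A$. Van der Sluis and Veltkamp showed that the choice of subspace affects the minimum length solution only by $O(\varepsilon^2)$ as $\varepsilon\to0$, and they gave an explicit bound. We prove that bound without any perturbation theorem for generalized inverses, by comparing each solution with the truncated singular value solution. Apart from basic properties of singular values and generalized inverses, the proof uses one elementary lemma on projectors, which is also proved. The hypotheses are needed only in the spectral norm instead of the Frobenius norm.

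---

## 1. INTRODUCTION

### 1.1. Projected Systems

Let $A_0x=b_0$ be a consistent system with $\operatorname{rank}(A_0)=k$ and minimum length solution $x_0$, and suppose that we are given

$$(A,b)=(A_0,b_0)+(\delta A,\delta b).$$

If $E$ is an orthogonal projector of rank $k$ such that $\tilde A:=EA$ has rank $k$, then $\tilde Ax=Eb$ is again consistent. Let $\tilde x$ be its minimum length solution, and let $\tilde A'$ and $\tilde x'$ belong to a second such projector.

The main theorem of van der Sluis and Veltkamp [9, Theorem 4.11] assumes that $(\delta A\mid\delta b)$, $A-\tilde A$ and $A-\tilde A'$ have Frobenius norm at most $\varepsilon<\frac12\|A_0^+\|^{-1}$. Its conclusion is

$$\|\tilde x-\tilde x'\|\le 2\varepsilon^2\alpha^2\left(\sqrt{1+\|x_0\|^2}+\|x_0\|\right),\qquad \alpha:=\max(\|\tilde A^+\|,\|\tilde A'^+\|),\tag{1.1}$$

where $\alpha$ stays bounded as $\varepsilon\to0$.

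### 1.2. Earlier Work

The proof in [9] compares $\tilde A$ directly with $\tilde A'$. Most of the labor goes into a general Frobenius norm bound for the difference of two generalized inverses [9, Theorem 3.14], which sharpens one of Wedin [11]. To obtain it, the difference of the matrices and the difference of their inverses are each split into four blocks, and the blocks are matched crosswise. For later treatments of this bound cf. Meng and Zheng [8] and Xu [12].

Comparison with the truncated singular value solution is familiar from work on rank revealing factorizations; cf. Chan and Hansen [2] and Fierro and Hansen [5]. Boutsidis and Magdon-Ismail [1] make this comparison for the matrices $EA$ considered here, but they go through general perturbation theorems and obtain first order bounds. Fierro and Bunch [4] analyze projection methods by means of angles between subspaces.

### 1.3. The Aim of This Paper

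We show that this comparison yields (1.1) in a few lines, with no loss in the constant and no general perturbation theorem. The reason is that the difference between $\tilde A^+$ and the truncated inverse of $A$ consists of only two blocks. They act on orthogonal subspaces and have orthogonal ranges, so the norm of their sum is the larger of their norms. Our contribution is this route to the theorem; precedents for individual steps are noted in Remark 4.4.

Sec. 2 explains the idea, and Secs. 3 and 4 contain the complete proof (cf. Theorem 4.2). Sec. 5 is a supplement, not needed for (1.1), which recovers the intermediate estimate of [9].

## 2. THE IDEA, STARTING FROM THE CASE $k=n$

Suppose that $k$ equals the number $n$ of unknowns. Let $y=A^+b$ be the least squares solution and $r=b-Ay$ its residual. Then $\tilde x-y=\tilde A^+Er$. The vector $r$ has length $O(\varepsilon)$ and is orthogonal to $\operatorname{span}(A)$, which makes an angle $O(\varepsilon)$ with $\operatorname{span}(E)$. Hence $Er=O(\varepsilon^2)$. This is the geometric argument of [9, Sec. 2].

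To carry it over to $k<n$, we need a substitute $K$ for $A^+$ such that $AK$ and $KA$ are both *orthogonal* projectors of rank $k$. The matrix $\tilde A'^+$ will not serve, since $A\tilde A'^+$ is in general oblique. The truncated inverse of $A$ does serve.

## 3. NOTATION AND BASIC PROPERTIES

### 3.1. Notation

Matrices are complex, $A$ is $m\times n$, and $k\ge1$ (for $k=0$ all minimum length solutions vanish). We write $\|\cdot\|$ for the euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $M^+$ for the Moore–Penrose inverse, and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values.

We call $(\tilde A,\tilde b)$ a *rank $k$ projection* of $(A,b)$ if $(\tilde A,\tilde b)=(EA,Eb)$, where $E$ is an orthogonal projector and $\operatorname{rank}(E)=\operatorname{rank}(\tilde A)=k$. These are exactly the pairs considered in [9, Sec. 4.2].

### 3.2. Generalized Inverses and Singular Values

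We use the following textbook facts (cf., e.g., [6]).

PROPERTY 3.1. $MM^+M=M$ and $M^+MM^+=M^+$. The matrices $MM^+$ and $M^+M$ are the orthogonal projectors on $\operatorname{span}(M)$ and $\operatorname{span}(M^H)=\operatorname{span}(M^+)$. If $M$ has rank $k$, then $\|M^+\|=1/\sigma_k(M)$.

PROPERTY 3.2. $|\sigma_k(M)-\sigma_k(N)|\le\|M-N\|$, and $\sigma_k(EM)\le\sigma_k(M)$ for every orthogonal projector $E$.

For a rank $k$ projection we have $\operatorname{span}(\tilde A)=\operatorname{span}(E)$, so $E=\tilde A\tilde A^+$. Therefore

$$\tilde A^+E=\tilde A^+,\qquad \tilde A^+A=\tilde A^+\tilde A,\qquad \tilde x:=\tilde A^+\tilde b=\tilde A^+b.\tag{3.1}$$

### 3.3. Projectors of Equal Rank

The next lemma is classical (cf. [10, Theorem 2.3]) and is also used in [9].

**LEMMA 3.3.** *If $P$ and $Q$ are orthogonal projectors of rank $k$ in the same space, then*

$$\|P-Q\|=\|(I-P)Q\|=\|Q(I-P)\|.$$

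*Proof.* The last two matrices are adjoints; call their norm $\gamma$. Write $P=XX^H$ and $Q=YY^H$, where $X$ and $Y$ have $k$ orthonormal columns. For unit vectors $c$ we have $\|(I-P)Yc\|^2=1-\|X^HYc\|^2$, so $\gamma^2=1-\sigma_k(X^HY)^2$. This is symmetric in $X$ and $Y$, whence also $\|P(I-Q)\|=\gamma$.

The two terms in $(P-Q)v=P(I-Q)v-(I-P)Qv$ are orthogonal, so

$$\|(P-Q)v\|^2\le\gamma^2\|(I-Q)v\|^2+\gamma^2\|Qv\|^2=\gamma^2\|v\|^2.$$

Conversely, $\gamma=\|(Q-P)Q\|\le\|P-Q\|$. ■

## 4. SECOND ORDER AGREEMENT

### 4.1. Comparison with the Truncated Inverse

Let $\operatorname{rank}(A)\ge k$, as must be the case if a rank $k$ projection exists. Fix a singular value decomposition $A=\sum_i\sigma_iu_iv_i^H$, and put

$$K:=\sum_{i\le k}\sigma_i^{-1}v_iu_i^H.$$

Then $Q:=AK=\sum_{i\le k}u_iu_i^H$ and $T:=KA=\sum_{i\le k}v_iv_i^H$ are orthogonal projectors of rank $k$, and $KQ=TK=K$. By Properties 3.1 and 3.2, every rank $k$ projection satisfies

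$$\|K\|=1/\sigma_k(A)\le\|\tilde A^+\|.\tag{4.1}$$

**LEMMA 4.1.** *Let $(\tilde A,\tilde b)$ be a rank $k$ projection of $(A,b)$, and let $\theta:=\|A-\tilde A\|\,\|K\|$. Then*

$$\|(\tilde A^+-K)A\|\le\theta^2,\qquad \|\tilde A^+-K\|\le\theta\|\tilde A^+\|.\tag{4.2}$$

*Proof.* Put $\Delta:=A-\tilde A=(I-E)A$ and $S:=\tilde A^+A$. By (3.1), $S$ is an orthogonal projector of rank $k$, and $\tilde A(I-S)=0$. Lemma 3.3 gives

$$\|E-Q\|=\|(I-E)AK\|=\|\Delta K\|\le\theta,\tag{4.3}$$

$$\|S-T\|=\|KA(I-S)\|=\|K\Delta(I-S)\|\le\|K\Delta\|\le\theta.\tag{4.4}$$

Since $KQ=K$ and $E\Delta=0$, we have $K\Delta=K(Q-E)\Delta$. By (4.3), the last bound in (4.4) may therefore be replaced by $\theta^2$. As $S-T=(\tilde A^+-K)A$, this proves the first inequality.

For the second, $\tilde A^+Q=SK$ gives, for every vector $r$,

$$\begin{aligned}(\tilde A^+-K)r&=\tilde A^+(I-Q)r-(I-S)Kr\\&=\tilde A^+(E-Q)(I-Q)r+(S-T)KQr.\end{aligned}$$

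The two lines agree term by term. The first shows that the terms are orthogonal, since they lie in $\operatorname{span}(S)$ and $\ker(S)$. The second, with (4.1), (4.3) and (4.4), then yields

$$\|(\tilde A^+-K)r\|^2\le\theta^2\|\tilde A^+\|^2\left(\|(I-Q)r\|^2+\|Qr\|^2\right)=\theta^2\|\tilde A^+\|^2\|r\|^2.\qquad ■$$

### 4.2. The Main Theorem

**THEOREM 4.2.** *Let $A_0x=b_0$ be consistent, with $\operatorname{rank}(A_0)=k$ and $x_0:=A_0^+b_0$. Let $(\tilde A,\tilde b)$ and $(\tilde A',\tilde b')$ be rank $k$ projections of $(A,b)=(A_0,b_0)+(\delta A,\delta b)$, with minimum length solutions $\tilde x$ and $\tilde x'$. Assume that*

$$\|(\delta A\mid\delta b)\|\le\varepsilon,\qquad\|A-\tilde A\|\le\varepsilon,\qquad\|A-\tilde A'\|\le\varepsilon,$$

*and put $\alpha:=\max(\|\tilde A^+\|,\|\tilde A'^+\|)$. Then*

$$\|\tilde x-\tilde x'\|\le\frac{2\varepsilon^2\alpha}{\sigma_k(A)}\left(\sqrt{1+\|x_0\|^2}+\|x_0\|\right)\le2\varepsilon^2\alpha^2\left(\sqrt{1+\|x_0\|^2}+\|x_0\|\right).\tag{4.5}$$

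*If moreover $\varepsilon<\frac12\|A_0^+\|^{-1}$, then $\alpha\le\|A_0^+\|/(1-2\varepsilon\|A_0^+\|)$. In particular $\tilde x-\tilde x'=O(\varepsilon^2)$ as $\varepsilon\to0$ with $(A_0,b_0)$ fixed.*

*Proof.* We have $b=r_0+Ax_0$, where $r_0:=\delta b-\delta A\,x_0$ has length at most $\varepsilon\sqrt{1+\|x_0\|^2}$. By (3.1),

$$\tilde x-Kb=(\tilde A^+-K)r_0+(\tilde A^+-K)Ax_0.$$

Apply Lemma 4.1, noting that $\theta\le\varepsilon/\sigma_k(A)\le\varepsilon\alpha$ by (4.1):

$$\|\tilde x-Kb\|\le\theta\alpha\|r_0\|+\theta^2\|x_0\|\le\frac{\varepsilon^2\alpha}{\sigma_k(A)}\left(\sqrt{1+\|x_0\|^2}+\|x_0\|\right).$$

The same bound holds for $\|\tilde x'-Kb\|$, and the triangle inequality gives (4.5).

Finally, $\tilde A$ and $\tilde A'$ lie within $2\varepsilon$ of $A_0$. Hence $\alpha^{-1}\ge\|A_0^+\|^{-1}-2\varepsilon$ by Property 3.2. ■

**REMARK 4.3.** Since $\|\cdot\|\le\|\cdot\|_F$, Theorem 4.2 contains [9, Theorem 4.11], with the same constant and the same range of $\varepsilon$. No gap between $\sigma_k(A)$ and $\sigma_{k+1}(A)$ was used.

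**REMARK 4.4.** The estimate (4.3) is known; cf. Drineas and Ipsen [3, Theorem 6]. The splitting $b=r_0+Ax_0$ is taken from [9]. That the row spaces of two such projections agree to second order is observed in [9, Remark 4.10], where it is deduced from the bound for generalized inverses. Here it follows directly from $K\Delta=K(Q-E)\Delta$.

**EXAMPLE 4.5.** The first inequality in (4.5) can be an equality. Take $0<\varepsilon<\frac12$, $A=A_0=(1,0)^T$, $b_0=0$ and $b=(0,\varepsilon)^T$. Project on the two lines spanned by $(c,\pm\varepsilon)^T$, where $c:=\sqrt{1-\varepsilon^2}$. Both projections move $A$ by $\varepsilon$, and the solutions are $\pm\varepsilon^2/c$. Also $\alpha=1/c$, $\sigma_1(A)=1$ and $x_0=0$, so both sides equal $2\varepsilon^2/c$. Letting $\varepsilon\to0$ shows that the factor 2 in (1.1) cannot be lowered.

**REMARK 4.6.** As in [9, Theorem 5.9], the result covers the nearest consistent system. Let $\|(\delta A\mid\delta b)\|_F\le\varepsilon<\frac12\sigma_k(A_0)$, and let $(\hat A\mid\hat b)$ be a matrix of rank at most $k$ nearest to $(A\mid b)$ in the Frobenius norm. It is within $\varepsilon$ of $(A\mid b)$, because $(A_0\mid b_0)$ is a competitor. Hence $\|\hat A-A_0\|<\sigma_k(A_0)$, so $\hat A$ has rank $k$ and $\hat b\in\operatorname{span}(\hat A)$. By minimality, $(\hat A\mid\hat b)$ is the orthogonal projection of $(A\mid b)$ on $\operatorname{span}(\hat A)$. It may therefore serve as $(\tilde A',\tilde b')$ in Theorem 4.2.

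## 5. A SUPPLEMENT ON THE DIRECT COMPARISON

In [9], (1.1) is deduced from an estimate involving $\|\tilde A-\tilde A'\|_F$ [9, Theorem 4.9]. Our proof bypasses that estimate, but we add a short derivation for completeness. Its first half follows [9]. Its second half proves a known inequality (cf. [9, Theorem 3.14] and [8]) by the standard eigenvector argument for Lipschitz functions of Hermitian matrices (cf. Kittaneh [7]).

**THEOREM 5.1.** *For any two rank $k$ projections of $(A,b)$ and any vector $x_0$, with $r_0:=b-Ax_0$ and $\alpha$ as in (1.1),*

$$\|\tilde x-\tilde x'\|\le\alpha^2\|\tilde A-\tilde A'\|_F\left[\|r_0\|+\min(\|A-\tilde A\|,\|A-\tilde A'\|)\,\|x_0\|\right].\tag{5.1}$$

*Proof.* Put $D:=\tilde A^+-\tilde A'^+$, $S:=\tilde A^+A$ and $S':=\tilde A'^+A$. Then $\tilde x-\tilde x'=Dr_0+(S-S')x_0$. By Lemma 3.3,

$$\|S-S'\|=\|DA(I-S')\|=\|D(A-\tilde A')(I-S')\|\le\|D\|\,\|A-\tilde A'\|,$$

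and likewise with the projections interchanged. It thus suffices to show that $\|D\|_F\le\alpha^2\|\tilde A-\tilde A'\|_F$.

Consider the Hermitian matrix $M$ and its generalized inverse,

$$M:=\begin{pmatrix}0&\tilde A\\\tilde A^H&0\end{pmatrix},\qquad M^+=\begin{pmatrix}0&(\tilde A^+)^H\\\tilde A^+&0\end{pmatrix},$$

and form $N$ from $\tilde A'$ in the same way. Let $Mp=\lambda p$ and $Nq=\mu q$ with unit vectors $p$ and $q$. Each of $\lambda,\mu$ is zero or has modulus at least $1/\alpha$. Writing $t^+=1/t$ for $t\ne0$ and $0^+=0$, we therefore have $|\lambda^+-\mu^+|\le\alpha^2|\lambda-\mu|$. Hence

$$|p^H(M^+-N^+)q|=|\lambda^+-\mu^+|\,|p^Hq|\le\alpha^2|\lambda-\mu|\,|p^Hq|=\alpha^2|p^H(M-N)q|.$$

Squaring and summing over orthonormal eigenbases of $M$ and $N$ gives $2\|D\|_F^2\le2\alpha^4\|\tilde A-\tilde A'\|_F^2$. ■
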